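# DUALITY FOR POLYHEDRAL CONVEX PROCESSES BY REVERSAL OF ONE ACTIVITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A technology with constant returns and finitely many activities is described by a polyhedral convex cone of input-output pairs. Rockafellar [1974] treats such a cone as the graph of a set-valued mapping $T$, with an adjoint $T^*$ acting on prices. The central result of that paper, its Theorem 5, is the identity

$$\langle T(y),p\rangle=\langle y,T^*(p)\rangle ,$$

valid unless $T(y)$ and $T^*(p)$ are both empty. It is obtained there by quoting the duality theorem of linear programming, to which it is equivalent. A self-contained proof must therefore establish that theorem too, and must be measured against its simplest proofs.

Most of those proofs have two stages. The first is Farkas' lemma, proved by elimination (Kuhn [1956]), by closedness and a nearest point (Kager [2022]), or by minimally infeasible systems (Conforti, Di Summa and Zambelli [2007]). The shortest version known to us is the induction of Bartl [2012]. In the second stage one applies the lemma to an enlarged system and examines whether an extra multiplier vanishes; see von Stengel [2023, Section 3]. The formal verification by Dvorak and Kolmogorov [2026] also goes from Bartl's induction through Farkas' lemma to duality.

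Closest to the present note are the direct inductions which compare a problem with two smaller ones, obtained by dropping a constraint and by making it an equation. This idea belongs to the tradition of Minty [1966] and Bland [1977], and it is used by Fukuda and Matsui [1989]. In its usual form one takes solutions or certificates of infeasibility for the smaller problems and excludes the unfavorable pairs by orthogonality (see Fukuda and Terlaky [1997]). An induction on optimal values was given for matrix games by Loomis [1946], using optimal strategies and a perturbation.

We keep the two smaller problems and add a third, in which one activity is run backwards. A positive duality gap for the given problem then forces a negative gap for the reversed one, which is impossible. The inductive step consists of two lines of inequalities between extended real numbers, and there is no second stage.

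Sign reversal is a standard operation on oriented matroids, and our relations (2) are akin to the fact that polarity is a valuation (Barvinok [2002]). The theorems below are all known. What we offer is the argument, which we have not met elsewhere.

The proof is complete in Sections 2–4. The only fact taken for granted there is that a linear function on a subspace of $R^m$ extends linearly to $R^m$, with any prescribed value at a given point outside the subspace. Sections 5 and 6 are supplements, giving the attainment of finite extrema and the adjoint laws of Rockafellar's Theorem 4.

## 2. Definition of the processes and their support functions

A *convex process* $T\colon R^m\to R^n$ is a set-valued mapping whose graph

$$G(T)=\{(a,b)\mid b\in T(a)\}$$

is a convex cone containing the origin. It is *polyhedral* if the graph has one of the forms

$$G(T)=L+R_+g_1+\dots+R_+g_s, \tag{A}$$

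$$G(T)=\{x\in L\mid h_1\cdot x\geqslant 0,\ \dots,\ h_s\cdot x\geqslant 0\}, \tag{B}$$

where $L$ is a subspace of $R^m\times R^n$ and $s\geqslant 0$. The vectors $g_k$ are the *activities*. The customary definitions have $L=\{0\}$ in (A) and $L=R^m\times R^n$ in (B). By the Minkowski–Weyl theorem the two forms describe the same cones, but we treat both, so that the proof of duality does not depend on that theorem.

The *adjoint* of $T$ is given by

$$T^*(p)=\{q\in R^m\mid q\cdot a\geqslant p\cdot b\ \text{ for all }(a,b)\in G(T)\}.$$

We write $D(T)$ for the set of points at which $T$ has a nonempty value, and likewise $D(T^*)$. The *support functions* are

$$\langle T(y),p\rangle=\sup\{p\cdot z\mid z\in T(y)\},\qquad \langle y,T^*(p)\rangle=\inf\{q\cdot y\mid q\in T^*(p)\},$$

with $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$. These are Rockafellar's definitions for a max-oriented process. The min-oriented case reduces to this one on replacing $(p,q)$ by $(-p,-q)$.

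**Example 1 (Linear Programming).** In (A) take $L=\{0\}$, $n=1$ and $g_k=(a_k,r_k)$, and let $p=1$. The two support functions are then

$$\sup\Big\{\sum x_kr_k\ \Big|\ x\geqslant 0,\ \sum x_ka_k=y\Big\}\quad\text{and}\quad\inf\{q\cdot y\mid q\cdot a_k\geqslant r_k\text{ for all }k\},$$

the values of an arbitrary linear program in standard form and of its dual.

## 3. Some elementary properties

Fix $y\in R^m$ and $p\in R^n$. Say that a convex process $T$ has a *free profit* if $p\cdot b>0$ for some $b\in T(0)$. Put

$$v(T)=\begin{cases}+\infty&\text{if $T$ has a free profit,}\\ \langle T(y),p\rangle&\text{otherwise,}\end{cases}\qquad\qquad w(T)=\langle y,T^*(p)\rangle .$$

When the graph is enlarged, $T(0)$ and $T(y)$ grow and $T^*(p)$ shrinks. Hence *$v$ and $w$ are nondecreasing functions of the graph*. Furthermore, every convex process satisfies

$$v(T)\leqslant w(T). \tag{1}$$

Indeed, let $q\in T^*(p)$. The defining inequality with $a=0$ excludes a free profit, and with $a=y$ it then gives $v(T)\leqslant q\cdot y$.

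The purpose of the first line in the definition of $v$ is to give the induction an identity with no exceptional case.

**Example 2 (Exceptional Case).** Let $m=n=1$, $G(T)=\{0\}\times R$ and $y=p=1$. Both $T(y)$ and $T^*(p)$ are empty, so the support functions are $-\infty$ and $+\infty$. But there is a free profit, and $v(T)=w(T)=+\infty$.

## 4. Reversal of an activity and the duality theorem

**THEOREM 1:** If $T$ is a polyhedral convex process, then $v(T)=w(T)$.

*Proof:* We use induction on $s$, for all subspaces $L$ at once. By (1) it is enough to show that $w(T)\leqslant v(T)$.

Let $s=0$, so that $G(T)=L$. We may assume there is no free profit. Then $p$ is orthogonal to the subspace $T(0)$, so the rule $f(a)=p\cdot b$ for $(a,b)\in L$ defines a linear function $f$ on the subspace $D(T)$. Every linear extension $a\mapsto q\cdot a$ of $f$ has $q\in T^*(p)$. If $y\in D(T)$, this gives $w(T)\leqslant f(y)=v(T)$. If $y\notin D(T)$, the value $q\cdot y$ can be prescribed at will, and $w(T)=-\infty$.

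Now let $s\geqslant 1$, with the graph in form (A). Define $T_0$, $T_1$ and $T'$ by replacing the last summand $R_+g_s$ with

$$\{0\},\qquad Rg_s,\qquad -R_+g_s,$$

respectively. Thus the last activity is removed, made reversible, or reversed. We have $G(T_0)\subset G(T)\subset G(T_1)$ and

$$G(T_1)=G(T)\cup G(T'),\qquad T_0^*(p)=T^*(p)\cup T'^*(p). \tag{2}$$

Each relation in (2) says only that a real number is either $\geqslant 0$ or $\leqslant 0$. In the first, the number is the coefficient of $g_s$. In the second, it is $q\cdot a_s-p\cdot b_s$, where $g_s=(a_s,b_s)$.

The induction hypothesis applies to $T_0$, and also to $T_1$, since $Rg_s$ can be absorbed into $L$. Together with (2) and monotonicity, it yields

$$\min\{w(T),w(T')\}=w(T_0)=v(T_0)\leqslant v(T),$$

$$\max\{v(T),v(T')\}=v(T_1)=w(T_1)\geqslant w(T).$$

If $v(T)<w(T)$, the minimum and the maximum must both be taken at $T'$. Then

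$$w(T')\leqslant v(T)<w(T)\leqslant v(T'),$$

contrary to (1) for $T'$. This settles form (A).

For form (B), define $T_0$, $T_1$ and $T'$ by making the last inequality an equation (absorbed into $L$), dropping it, or reversing it. The same argument applies, and only the inclusion $T_0^*(p)\subset T^*(p)\cup T'^*(p)$ needs comment. If $q$ is outside the union, the linear function $(a,b)\mapsto q\cdot a-p\cdot b$ is negative at a point of $G(T)$ and at a point of $G(T')$. It is then negative on the segment joining them. That segment meets $G(T_0)$, so $q\notin T_0^*(p)$. ∎

Rockafellar's Theorem 5 follows at once.

**THEOREM 2:** Let $T$ be a polyhedral convex process. Whenever $y\in D(T)$ or $p\in D(T^*)$,

$$\langle T(y),p\rangle=\langle y,T^*(p)\rangle .$$

For all other pairs $(y,p)$, the left side is $-\infty$ and the right side is $+\infty$.

*Proof:* If there is no free profit, the identity is Theorem 1. Suppose that $b\in T(0)$ and $p\cdot b>0$. Then $T^*(p)$ is empty, so by hypothesis there is some $z\in T(y)$. Since $z+\lambda b\in T(y)$ for all $\lambda\geqslant 0$, both sides are $+\infty$. The last assertion is the convention on empty sets. ∎

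It may be useful to list what has been saved. Bartl's inductive step selects and normalizes a violating vector, projects the linear forms along it, and recovers the last multiplier and its sign. The result is Farkas' lemma, from which duality must still be derived. The direct inductions carry solutions and two kinds of infeasibility certificate, and must examine their combinations.

The step for form (A) above constructs no vector and no multiplier. It also makes no distinction between finite, infeasible and unbounded problems. Besides (1), (2) and monotonicity, it uses only the total ordering of the values.

## 5. Attainment of the extrema

Theorem 2 concerns values, and its proof did not need optimal solutions. Their existence follows from the same proof, with values taken in a different totally ordered set.

**THEOREM 3:** If $T$ is a polyhedral convex process and $\langle T(y),p\rangle$ is finite, then the supremum and the infimum in Theorem 2 are both attained.

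*Proof:* Let $\prec$ stand either for $\leqslant$ throughout or for $<$ throughout. Put

$$V(T)=\{\alpha\in R\mid \alpha\prec p\cdot z\text{ for some }z\in T(y)\},$$

$$W(T)=\{\alpha\in R\mid \alpha\prec q\cdot y\text{ for all }q\in T^*(p)\},$$

except that $V(T)=R$ if there is a free profit. Each of these sets contains, along with any number, all smaller ones. Such sets are totally ordered by inclusion, with union as maximum and intersection as minimum.

As in Section 3, $V$ and $W$ are nondecreasing and $V\subset W$. For $s=0$, the proof of Theorem 1 showed that either there is a free profit, or $q\cdot y=p\cdot z$ for some $q\in T^*(p)$ and $z\in T(y)$, or $q\cdot y$ takes every real value on $T^*(p)$. In each case $W(T)\subset V(T)$. For $s\geqslant1$, the relations (2) give

$$V(T_1)=V(T)\cup V(T'),\qquad W(T_0)=W(T)\cap W(T').$$

The inductive step therefore applies unchanged, and $V(T)=W(T)$.

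Let $\alpha$ be the common finite value in Theorem 2. There is no free profit, because $T^*(p)\neq\varnothing$. When $\prec$ is $\leqslant$, we have $\alpha\in W(T)=V(T)$, so $p\cdot z\geqslant\alpha$ for some $z\in T(y)$. When $\prec$ is $<$, we have $\alpha\notin V(T)=W(T)$, so $q\cdot y\leqslant\alpha$ for some $q\in T^*(p)$. ∎

## 6. Adjoints of combinations

The case $y=0$ of Theorem 1 is a multiplier rule, which for an orthant is Farkas' lemma. Let $K$ be a polyhedral convex cone and $A$ a linear transformation. Suppose that $c\cdot x\leqslant 0$ whenever $x\in K$ and $Ax=0$. Then there is a vector $u$ such that

$$c\cdot x\leqslant u\cdot Ax\quad\text{for all }x\in K. \tag{3}$$

To see this, let $T$ have the graph $\{(Ax,x)\mid x\in K\}$, which is of the same form, (A) or (B), as $K$. For $y=0$ and $p=c$ we have $v(T)=0$. Hence $w(T)=0$, and $T^*(c)$ contains some $u$.

In what follows, $T_1$ and $T_2$ denote arbitrary processes. Sums and scalar multiples are formed pointwise, and $T_2T_1$ is the composition. The processes $T_1\wedge T_2$ and $T_1\vee T_2$ have the graphs $G(T_1)\cap G(T_2)$ and $G(T_1)+G(T_2)$.

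**THEOREM 4:** Let $T_1$ and $T_2$ be polyhedral convex processes, both given in form (A) or both in form (B). (By the Minkowski–Weyl theorem this is no restriction.) Whenever the dimensions match,

$$(T_1+T_2)^*=T_1^*+T_2^*,\qquad (T_2T_1)^*=T_1^*T_2^*,\qquad (T_1\wedge T_2)^*=T_1^*\vee T_2^*,$$

$$(T_1\vee T_2)^*=T_1^*\wedge T_2^*,\qquad (\lambda T_1)^*=\lambda T_1^*\quad(\lambda>0).$$

*Proof:* The last law follows on dividing the defining inequality by $\lambda$. The fourth holds because a linear function is nonnegative on a sum of two cones containing the origin exactly when it is nonnegative on each. In the first three, the inclusion $\supset$ follows by adding the defining inequalities.

For the opposite inclusions, let $q$ belong to the value of the left side at $p$. Apply (3) to $K=G(T_1)\times G(T_2)$, with points $x=(y_1,z_1,y_2,z_2)$ and with $A$ and $c$ as in the table. In each row, the hypothesis of (3) is precisely the assumption on $q$. Setting first $(y_2,z_2)=0$ and then $(y_1,z_1)=0$ in (3) gives the last column. In the third row the multiplier is a pair $(u,r)$.

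| Process | $Ax$ | $c\cdot x$ | Conclusion |
|---|---|---|---|
| $T_1+T_2$ | $y_2-y_1$ | $p\cdot(z_1+z_2)-q\cdot y_1$ | $q-u\in T_1^*(p)$, $\ u\in T_2^*(p)$ |
| $T_2T_1$ | $y_2-z_1$ | $p\cdot z_2-q\cdot y_1$ | $q\in T_1^*(u)$, $\ u\in T_2^*(p)$ |
| $T_1\wedge T_2$ | $(y_2-y_1,\ z_1-z_2)$ | $p\cdot z_1-q\cdot y_1$ | $q-u\in T_1^*(p-r)$, $\ u\in T_2^*(r)$ |

In each case $q$ belongs to the value of the right side at $p$. ∎
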